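# Online Scoring with Delayed Information in Banach Spaces: A Cotype Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system scores each arriving agent before part of her context is available. It estimates the missing part and pays a convex function of the distance to the truth. Treated as online convex optimization, this problem can be solved in a Banach space only if the space has an equivalent uniformly convex norm. We show that distance losses obey a different law. For every lattice norm on functions and every unitarily invariant norm on matrices, sublinear regret is achievable if and only if the space has finite cotype. If the cotype index is $q$, the exponent of the minimax regret lies between $\max\{\frac12,1-\frac1{q-1}\}$ and $1-\frac1q$, and both values occur. In the trace norm the regret is $O(\sqrt T\log^2T)$, with no dependence on the size of the matrices, although there is no dimension-free mirror map and no uniform convergence. Some structure is necessary: every space that is not superreflexive has an equivalent norm with linear regret. The bounds extend to adversarial delays and to side information from the observed context.

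## I. Introduction

Suppose that an employer must score an applicant today, while the reviewers' report arrives next month. The report may be a histogram over a very large set of skills, and errors in it are naturally measured in total variation or in a mixed norm over groups of skills. Or suppose that a laboratory must rate a device after a quick test, while its full covariance or density matrix is determined later. Here the trace norm is natural, because it controls the error in every bounded observable. In both cases the dimension of the delayed information can be enormous.

Ghosh and Ramchandran [1] modelled such tasks as an online game. The system estimates the delayed context, and its loss is an increasing convex function of the distance between the estimate and the truth. They allow contexts in a Banach space, provided that it has a strongly convex mirror map. The total variation and trace norms have no such map with dimension-free range. However, the analysis in [1] uses only the convexity of the loss, and not the fact that it comes from a distance. This leaves the following question.

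***Problem.*** *For which norms can the delayed context be estimated with vanishing average regret, at a rate that does not depend on its dimension?*

### A. Related Work and Our Contribution

For arbitrary Lipschitz convex losses the answer is known. Sublinear regret on the unit ball is possible exactly when the space is superreflexive, and mirror descent is then nearly optimal [2], [3], [4]. This theory gives regret of order $T^{1-1/q}$ in $L_q$ for $q\ge2$. For $d\times d$ matrices in the trace norm it gives $\sqrt{T\log d}$ [5], which is the best earlier bound we know for trace distance losses.

Less is known about distance losses as such. Blanchard and Jaillet [6] show that sublinear minimax regret for them, which they call finite-time mean estimation, determines when universal regression with adversarial responses is possible. They verify it for totally bounded spaces and countable classification, and construct a metric space where it fails. Losses that are inner products of Hilbert space features can be linearized [7], [8]. This handles $L_1$, whose distance is a squared Hilbert distance. Sampling bounds for medians in $\ell_1$ and $\ell_2$ are given and surveyed in [9]. Delayed feedback is studied in [10], [11], [12], [13].

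Our contributions are as follows.

- We characterize the lattice norms and the unitarily invariant norms that admit sublinear regret. They are those of finite cotype (Theorem 1).
- We obtain dimension-free regret in the trace norm, optimal up to a factor $\log^2T$ (Theorem 2).
- We show that both exponents in Theorem 1 are attained. In $L_q$ and the Schatten class $S_q$, the exponent is $1/2$ for $1\le q\le3$ and $1-1/(q-1)$ for $q\ge3$. This beats the mirror descent rate for every $q>2$ (Theorem 3).
- We show that cotype alone does not suffice for unstructured norms (Theorem 4).
- We extend the upper bounds to arbitrary delays and to the influence functions of [1] (Theorem 5).

The main new step is Lemma 1. It replaces the comparator by a path that is dominated by the contexts seen so far and has small variation at every time scale.

Several tools are borrowed. The weighted embeddings below are of Kosaki's type [14]. Lemma 4 is a variant of the Datta–Renner smoothing lemma [15], with the operator geometric mean used as in [16]. Adding the iterates of learners on different time scales follows [17], [18], and the treatment of the ball constraint follows [19]. Finite cotype is also the dividing line in the Odell–Schlumprecht theorem on uniform homeomorphisms of unit spheres [20], which we do not use.

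### B. System Model

Let $X$ be a Banach space with closed unit ball $B$. Agent $t$ has an observed context $x_k^t$, from an arbitrary set, and a delayed context $y_t\in B$. The system sees $x_k^t$, outputs $\hat y_t\in X$, and incurs the loss $\ell_t(\hat y_t)$, where
$$\ell_t(z)=f_t(\|z-y_t\|).$$
The function $f_t:[0,\infty)\to\mathbb R$ is convex, nondecreasing and $1$-Lipschitz. An adversary chooses $(y_t,f_t)$, which is revealed at the end of round $t+\tau_t$.

If the score $g(x_k^t,\cdot)$ is $1$-Lipschitz, then $f_t(|g(x_k^t,\hat y_t)-g(x_k^t,y_t)|)\le\ell_t(\hat y_t)$. As in [1], the scoring error is therefore controlled through the regret
$$\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{x\in B}\sum_{t=1}^T\ell_t(x).$$
We write $R_T(X)$ for the minimax regret when all $\tau_t=0$. Our upper bounds on $R_T(X)$ use deterministic estimates in $B$. Our lower bounds hold for randomized estimates anywhere in $X$, already with $f_t(u)=u$.

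We call $X$ *structured* if it is of one of the following two kinds.

- **Lattice norms.** $X$ is a Banach space of real measurable functions on a measure space, and $|x|\le|y|$ with $y\in X$ implies $x\in X$ and $\|x\|\le\|y\|$. Examples are $L_p$, Orlicz, Lorentz and mixed norms.
- **Unitarily invariant norms.** Let $E$ be the completion of the finitely supported sequences in a norm invariant under permutations and sign changes. Then $X=S_E$ consists of the compact operators on $\ell_2$ whose singular values $s(x)$ lie in $E$, with $\|x\|=\|s(x)\|_E$. The trace class $S_1$ corresponds to $E=\ell_1$. An upper bound for $S_E$ applies to $d\times d$ matrices for all $d$ at once.

Let $\varepsilon_i$ denote independent uniform signs. The space $X$ has *cotype* $r\in[2,\infty)$ with constant $\Gamma\ge1$ if all finite families satisfy
$$\Big(\sum_i\|x_i\|^r\Big)^{1/r}\le\Gamma\;\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.$$
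The *cotype index* $q\in[2,\infty]$ is the infimum of such $r$. It equals $2$ for $L_1$, $\ell_2(\ell_1)$ and $S_1$, none of which is superreflexive. It is infinite for the supremum norm and the operator norm.

## II. Score Estimation Without a Strongly Convex Mirror Map

In this section $\tau_t=0$, and the observed contexts are not used. Delays and observed contexts return in Section III. The proofs are in the Appendix.

### A. Online Learning with Weights Built from Past Contexts

Let $X$ be structured. Fix $p\in(1,2]$ and put $\theta=1-1/p$. The *$p$-convexification* $X^{(p)}$ is the Banach space with norm
$$\|z\|_{(p)}=\big\||z|^p\big\|^{1/p},$$
where $|z|=(z^*z)^{1/2}$ for operators. For example, $S_1^{(p)}=S_p$. Define
$$A_t=\frac1T\sum_{i\le t}|y_i^*|,\qquad A'_t=\frac1T\sum_{i\le t}|y_i|,\qquad J_tz=A_t^{\theta/2}\,z\,(A'_t)^{\theta/2}.$$
For functions we set $y^*=y$, so that $J_tz=A_t^\theta z$. The algorithm learns in $X^{(p)}$ and uses the maps $J_t$ to return to $X$.

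*Assumptions.* We suppose that $X$ has cotype $r$ with constant $\Gamma$. We also suppose that $Y=X^{(p)}$ has a norm with $\|z\|_{(p)}\le\|z\|_Y\le M\|z\|_{(p)}$ and, for some $\kappa\in(0,1]$,
$$\tfrac12\big(\|a+h\|_Y^r+\|a-h\|_Y^r\big)\ge\|a\|_Y^r+\kappa^r\|h\|_Y^r\qquad(a,h\in Y).\tag{1}$$
We will see that finite cotype provides such a norm.

Let $T=b^m$ with integers $b\ge2$ and $m\ge1$, padding with zero losses if necessary. For $0\le j\le m$, divide $(0,T]$ into $b^j$ equal intervals, called the *blocks of level $j$*. A block $I=(s,e]$ of level at least $1$ is *active* at round $t$ if $t>e$ and $t$ lies in the parent block of $I$. Fewer than $mb$ blocks are active at round $t$, and they partition $(0,t-1]$. Put
$$\Lambda=(3T)^{12m},\qquad V=3M\Gamma(\Lambda T)^\theta,\qquad\eta=\tfrac\kappa2V^{r-1}(bT)^{1/r-1}.$$

> **Algorithm 1: Multiscale Reweighted Regularized Leader**
>
> For $t=1,\dots,T$:
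> 1. For each active block $I=(s,e]$, compute
> $$z_{I,t}=\arg\min_{z\in Y}\ \sum_{e<i<t}\langle g_i,J_ez\rangle+\|z\|_Y^r/\eta.$$
> 2. Set $\tilde y_t=\sum_{I=(s,e]\text{ active}}J_ez_{I,t}$ and output $\hat y_t=\tilde y_t/\max\{1,\|\tilde y_t\|\}$.
> 3. Observe $(y_t,f_t)$. Let $g_t$ be a subgradient at $\tilde y_t$ of $\tilde\ell_t(z)=\ell_t(z)+(\|z\|-1)_+$.

A fixed comparator $x$ need not be the image under $J_t$ of any vector of moderate norm. For a distance loss, however, the part of $x$ that is not dominated by the contexts is useless and can be removed. What remains changes with time. The next lemma shows that it changes slowly.

**Lemma 1.** *Let $X$ be structured, of cotype $r$ with constant $\Gamma$, and let $x,y_1,\dots,y_T\in B$. Each $J_t:X^{(p)}\to X$ is a contraction. Moreover, there are $\xi_0=0,\xi_1,\dots,\xi_T\in X$ with the following properties, where $\Delta_I=\xi_e-\xi_s$ for $I=(s,e]$.*

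*(a) For $t\ge1$, $\|\xi_t-y_t\|\le\|x-y_t\|+1/T$ and $\|\xi_t\|\le1+1/T$.*

*(b) At each level, $\big(\sum_I\|\Delta_I\|^r\big)^{1/r}\le3\Gamma$.*

*(c) For each block, $\Delta_I=J_eZ_I$ for some $Z_I$ with $\|Z_I\|_{(p)}\le\Lambda^\theta\|\Delta_I\|^{1/p}$.*

For functions, $\xi_t$ is obtained by clipping $x$. For matrices, $x$ need not commute with the contexts, and we build the path by recursive splitting along the tree of blocks. The path appears only in the analysis.

**Lemma 2.** *Under the above assumptions, the regret of Algorithm 1 is at most*
$$30M\Gamma\kappa^{-1}\,m\,(3T)^{13m\theta}\,(bT)^{1-1/r}.$$

### B. Online Learning with Lattice and Unitarily Invariant Norms

**Theorem 1.** *Let $X$ be an infinite-dimensional structured space with cotype index $q$. Then $R_T(X)=o(T)$ if and only if $q<\infty$. More precisely, if $q=\infty$, then $R_T(X)\ge T/2$. If $q<\infty$, then for every $\epsilon>0$ there is a constant $C=C(X,\epsilon)$ such that*
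$$\frac1{4q}\max\big\{T^{1/2},\,T^{1-\frac1{q-1}}\big\}\ \le\ R_T(X)\ \le\ C\,T^{1-\frac1q+\epsilon}.$$

In particular, $R_T(X)=T^{1/2+o(1)}$ for every such space of cotype $2$. The theorem also decides the alternative of [6] for separable structured spaces with the metric loss.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $T\ge2$,*
$$\sqrt{T/2}\ \le\ R_T(S_1)\ \le\ C\sqrt T\log^2T.$$

For finite matrices in the trace norm, a round of Algorithm 1 takes $O(\log T)$ singular value decompositions.

**Remark 1.** Theorem 2 cannot be obtained from uniform convergence. On $n$ qubits, let $y_i$ be $2^{-n}$ times the Pauli $X$ matrix on qubit $i$. Let $x_S$ be $2^{-n}$ times the product of the Pauli $Z$ matrices over $S\subseteq\{1,\dots,n\}$. All have trace norm $1$. If $i\in S$, the two matrices anticommute and $\|x_S-y_i\|=\sqrt2$. Otherwise they commute and the distance is $1$. Thus the distance functions shatter arbitrarily large sets with a fixed margin.

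**Remark 2.** The same dichotomy holds for estimating a median from $n$ independent samples of a finitely supported distribution on $B$. By convexity, the average of the online estimates has expected excess distance at most the regret bound divided by $n$. In the trace norm, $O(\epsilon^{-2}\log^4(1/\epsilon))$ sampled matrices therefore give excess $\epsilon$, in any dimension.

If $q=\infty$, take unit vectors $e_1,\dots,e_{n^2}$ almost isometric to the basis of $\ell_\infty^{n^2}$, and the uniform distribution on the points $\varepsilon_ie_i$. At most $n$ signs are observed, so every estimator has expected distance at least $1-1/n$. The point $\frac12\sum_i\varepsilon_ie_i$ has distance arbitrarily close to $1/2$.

### C. Uniformly Convex Norms and Generic Banach Spaces

Neither exponent in Theorem 1 can be improved as a function of $q$.

**Theorem 3.** *Let $2\le q<\infty$.*

*(i) If the norm of a Banach space $X$ itself satisfies (1) with $r=q$, then*
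$$R_T(X)=O\big((T^{1/2}+T^{1-\frac1{q-1}})\log T\big).$$
*This applies to $L_q$ and $S_q$.*

*(ii) Let $X$ be $\ell_q$ or $S_q$ with the equivalent norm $\max\{\|x\|_\infty,\frac14\|x\|_q\}$. Then $R_T(X)\ge\frac12T^{1-1/q}$.*

So the exponent can change under an equivalent structured norm, although sublinearity cannot. Under arbitrary equivalent norms, the criterion of online convex optimization reappears.

**Theorem 4.** *A Banach space has sublinear minimax regret under every equivalent norm if and only if it is superreflexive. Otherwise, some equivalent norm has $R_T\ge T/4$ for all $T$.*

In particular, some norm on $\ell_1$ has cotype $2$ and linear regret. The structural hypothesis of Theorem 1 cannot be dropped.

## III. Formulation with Adversarial Delay and Influence Functions

Now let the delays be arbitrary and unknown in advance, and put $D=\sum_t(\tau_t+1)$. The system also has $N$ candidate influence functions $\Phi_1,\dots,\Phi_N$, which map observed contexts into $B$. It competes with the best influence function together with the best offset.

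> **Algorithm 2: Score Estimation with Adversarial Delay**
>
> 1. For each $j$, run a no-delay algorithm on the contexts $(y_t-\Phi_j(x_k^t))/2$, with the functions $u\mapsto f_t(2u)/2$. Convert its output $z$ to $2z+\Phi_j(x_k^t)$.
> 2. Average the $N$ estimates with exponential weights, and restart everything on epochs of length $1,2,4,\dots$. Call this the base learner.
> 3. Keep copies $1,2,\dots$ of the base learner. Give each agent to the lowest-numbered copy that is not waiting for feedback.

Step 3 is the reduction of [11], with a fixed order on the copies.

**Theorem 5.** *Suppose that the no-delay algorithm has outputs in $B$ and regret at most $\rho(n)n^{1-1/r}$ for horizon $n$, where $r\ge2$ and $\rho$ is nondecreasing. Then, for all $j\le N$ and $x\in B$, Algorithm 2 satisfies*
$$\sum_{t=1}^T\Big[\ell_t(\hat y_t)-\ell_t\big(x+\Phi_j(x_k^t)\big)\Big]\le C\rho(T)\,T^{1-\frac2r}\big(D\log(eT)\big)^{\frac1r}+C\sqrt{D\log N\log(eT)},$$
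*where $C$ is an absolute constant.*

**Remark 3.** For fixed $N$, this gives $O(\sqrt D\log^{5/2}T)$ in the trace norm. For a fixed delay $\tau$, with $\tau+1$ dividing $T$, repeat each context in our lower bounds $\tau+1$ times. Its sign stays hidden throughout the repetitions. This forces regret $\sqrt{D/2}$ in every nonzero space, and $\frac12T^{1-2/q}D^{1/q}$ for the norms of Theorem 3(ii). The exponents of $D$ and $T$ are therefore sharp in these cases.

## IV. Conclusion and Future Work

For lattice norms and unitarily invariant norms, a delayed context can be estimated at a dimension-free rate exactly when the space has finite cotype. Uniform convexity is not needed. We do not know whether a logarithmic factor is necessary in the trace norm, or whether the $\epsilon$ in Theorem 1 can be removed when cotype $q$ is attained. A geometric criterion for arbitrary norms also remains open. By Theorem 4, it cannot be invariant under isomorphisms.

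## References

[1] A. Ghosh and K. Ramchandran, "Online scoring with delayed information: A convex optimization viewpoint," arXiv:1807.03379, 2018.

[2] K. Sridharan and A. Tewari, "Convex games in Banach spaces," COLT, 2010.

[3] N. Srebro, K. Sridharan and A. Tewari, "On the universality of online mirror descent," NIPS, 2011.

[4] G. Pisier, *Martingales in Banach Spaces*, Cambridge, 2016.

[5] S. Kakade, S. Shalev-Shwartz and A. Tewari, "Regularization techniques for learning with matrices," *JMLR* 13, 2012.

[6] M. Blanchard and P. Jaillet, "Universal regression with adversarial responses," *Ann. Statist.* 51, 2023.

[7] C. Ciliberto, L. Rosasco and A. Rudi, "A general framework for consistent structured prediction with implicit loss embeddings," *JMLR* 21, 2020.

[8] P. Boudart, A. Rudi and P. Gaillard, "Structured prediction in online learning," arXiv:2406.12366, 2024.

[9] A. Carmel and R. Krauthgamer, "Stable coresets: Unleashing the power of uniform sampling," arXiv:2509.22189, 2025.

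[10] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory* 48, 2002.

[11] P. Joulani, A. György and C. Szepesvári, "Online learning under delayed feedback," ICML, 2013.

[12] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," NIPS, 2015.

[13] A. Ryabchenko, I. Attias and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

[14] H. Kosaki, "Applications of the complex interpolation method to a von Neumann algebra: Non-commutative $L^p$-spaces," *J. Funct. Anal.* 56, 1984.

[15] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inf. Theory* 55, 2009.

[16] B. Regula, L. Lami and N. Datta, "Tight relations and equivalences between smooth relative entropies," preprint, 2025.

[17] A. Cutkosky, "Combining online learning guarantees," COLT, 2019.

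[18] Z. Zhang, A. Cutkosky and I. Paschalidis, "Unconstrained dynamic regret via sparse coding," NeurIPS, 2023.

[19] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," COLT, 2018.

[20] E. Odell and T. Schlumprecht, "The distortion problem," *Acta Math.* 173, 1994.

[21] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[22] N. Tomczak-Jaegermann, "Uniform convexity of unitary ideals," *Israel J. Math.* 48, 1984.

[23] K. Ball, E. Carlen and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.* 115, 1994.

[24] N. Tomczak-Jaegermann, "The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$," *Studia Math.* 50, 1974.

[25] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Math.* 58, 1976.

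[26] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

[27] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[28] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. AMS* 17, 1966.

[29] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge, 2006.

## Appendix

### A. Published Results Used in the Proofs

Complex spaces are regarded as real when we take subgradients and functionals. A lattice is *$r$-concave* with constant $c$ if
$$\Big(\sum_i\|x_i\|^r\Big)^{1/r}\le c\,\Big\|\Big(\sum_i|x_i|^r\Big)^{1/r}\Big\|.$$
It is *$p$-convex* with constant $c$ if $\|(\sum_i|x_i|^p)^{1/p}\|\le c(\sum_i\|x_i\|^p)^{1/p}$.

**(F1)** A Banach lattice of cotype $q_0$ is $q_1$-concave for every $q_1>q_0$ [21, Section 1.f].

**(F2)** Let $1<p\le2\le r<\infty$. A lattice that is $p$-convex and $r$-concave, both with constant $1$, has modulus of convexity of power type $r$ [21, Theorem 1.f.1]. If it is a symmetric sequence space $F$, the same holds for $S_F$ [22]. A norm with such a modulus satisfies (1) for some $\kappa>0$ [23].

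**(F3)** For $1<p\le2$, the space $S_p$ satisfies (1) with $r=2$ and $\kappa=\sqrt{p-1}$. For $q\ge2$, the spaces $L_q$ and $S_q$ satisfy (1) with $r=q$ [23]. The space $S_1$ has cotype $2$ [24].

**(F4)** An infinite-dimensional space with cotype index $q\in[2,\infty]$ contains $(1+\delta)$-isomorphic copies of $\ell_q^n$ for all $n$ and all $\delta>0$ [25].

**(F5)** A superreflexive space has an equivalent norm satisfying (1) for some $r$ (Pisier). In any other space there are, for every $n$, vectors $x_1,\dots,x_n$ and functionals $\phi_1,\dots,\phi_n$ of norm at most $1$ with $\phi_i(x_j)=\frac12\mathbf 1\{i\le j\}$ (James). See [4] for both statements.

**(F6)** We use the following operator inequalities [26], [27], [28]. Here $\|\cdot\|_\infty$ is the operator norm.

- Unitarily invariant norms satisfy $\|LxR\|\le\|L\|_\infty\|x\|\|R\|_\infty$ and $\|vw^*\|\le\|v\|_{(2)}\|w\|_{(2)}$. Also $\|v\|_{(2)}^2=\|vv^*\|$.
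- They are monotone on positive operators and under weak majorization of singular values. They are therefore monotone under weak log-majorization, that is, domination of all products $\prod_{i\le k}s_i$.
- (Horn) $\prod_{i\le k}s_i(xy)\le\prod_{i\le k}s_i(x)s_i(y)$.
- (Heinz) For $P,Q\ge0$ and $0<\alpha<1$, we have $\|P^\alpha WQ^\alpha\|_\infty\le\|PWQ\|_\infty^\alpha\|W\|_\infty^{1-\alpha}$.
- (Douglas) If $vv^*\le\lambda A$, then $v=A^{1/2}W$ with $\|W\|_\infty\le\sqrt\lambda$.

**(F7)** With $N$ experts and uniformly bounded losses, exponential weights has regret $O(\sqrt{T\log N})$. The Fixed Share algorithm of Herbster and Warmuth has regret $O(\sqrt{Tk\log(NT)})$ against sequences of experts with fewer than $k$ switches [29].

We also need the standard bound for the regularized leader, in the following form.

**Lemma 3.** *Let $Y$ satisfy (1), let $\mathcal C\subseteq Y$ be closed and convex, and let $V,n>0$. Put $\eta=\frac\kappa2V^{r-1}n^{1/r-1}$. Given $h_t\in Y^*$ with $\|h_t\|\le2$, let $z_t$ minimize $F_t(z)=\sum_{i<t}\langle h_i,z\rangle+\|z\|_Y^r/\eta$ over $\mathcal C$. Then for all $Z\in\mathcal C$,*
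$$\sum_t\langle h_t,z_t-Z\rangle\le\frac{2V}\kappa\,n^{1-1/r}\Big[\frac{\|Z\|_Y^r}{V^r}+\frac1n\sum_t\|h_t\|\Big].$$

*Proof.* The minimizers exist because $Y$ is uniformly convex, hence reflexive. Applying (1) at the midpoint of $z\in\mathcal C$ and $z_t$ gives
$$F_t(z)-F_t(z_t)\ge2(\kappa/2)^r\|z-z_t\|_Y^r/\eta.$$
Use this for $F_t$ at $z_{t+1}$ and for $F_{t+1}$ at $z_t$, and add. We get
$$\langle h_t,z_t-z_{t+1}\rangle\ge4(\kappa/2)^r\|z_t-z_{t+1}\|_Y^r/\eta.$$
Hence $\|z_t-z_{t+1}\|_Y\le(2V/\kappa)n^{-1/r}$. The be-the-leader induction gives $\sum_t\langle h_t,z_{t+1}-Z\rangle\le\|Z\|_Y^r/\eta$. These two bounds prove the claim. ∎

### B. Proof of Lemma 1 for Lattice Norms

If $\|z\|_{(p)}\le1$, Young's inequality gives $|J_tz|\le\theta A_t+|z|^p/p$. Since $\|A_t\|\le1$, the map $J_t$ is a contraction.

Put $\xi_t=\operatorname{sign}(x)\min\{|x|,TA_t\}$. Since $|y_t|\le TA_t$, we have $|\xi_t-y_t|\le|x-y_t|$ pointwise. Also $|\xi_t|\le|x|$. This proves (a).

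At each level $\sum_I|\Delta_I|\le|x|$, so $\|\sum_I\varepsilon_I\Delta_I\|\le1$ for all signs. The cotype inequality gives (b).

Finally, $|\Delta_I|\le TA_e$. Put $Z_I=\Delta_I/A_e^\theta$, with $0/0=0$. Since $p\theta=p-1$, we have $|Z_I|^p\le T^{p\theta}|\Delta_I|$. This gives (c). ∎

### C. Proof of Lemma 1 for Unitarily Invariant Norms

The first step is a substitute for clipping. It pushes $Q$ below $P$, while disturbing $P$ by an amount that depends only on $Q$.

**Lemma 4.** *For positive $P,Q\in X$ there is an operator $0\le G\le1$ such that*
$$GQG\le P\qquad\text{and}\qquad\|(1-G)P(1-G)\|\le\|Q\|.$$

*Proof.* Let $S=P+Q$. Both $P$ and $Q$ vanish on $\ker S$, so we may work on its orthogonal complement and assume that $S$ is injective.

Since $S^{1/2}PS^{1/2}\le S^2$ and the square root is operator monotone, $(S^{1/2}PS^{1/2})^{1/2}\le S$. By Douglas's lemma, the left side equals $S^{1/2}GS^{1/2}$ for some $0\le G\le1$. Squaring and cancelling $S^{1/2}$ gives $GSG=P$. In particular $GQG\le P$, and $Q=S-GSG$.

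Put $H_k=(1-G)G^k$. Telescoping gives
$$H_0SH_0-H_nSH_n=\sum_{k<n}H_kQH_k.$$
By functional calculus, $\sum_kH_k^2\le1$ and $\|H_n\|_\infty\to0$.

For a projection $\Pi$ of rank $j$, the operator $\sum_{k<n}H_k\Pi H_k$ lies between $0$ and $1$ and has trace at most $j$. Hence $\operatorname{tr}(\Pi\sum_{k<n}H_kQH_k)\le\sum_{i\le j}s_i(Q)$. The right side of the display is thus weakly majorized by $Q$, and has norm at most $\|Q\|$. Letting $n\to\infty$ gives $\|H_0SH_0\|\le\|Q\|$. Since $P\le S$, the lemma follows. ∎

We use Lemma 4 through the following consequence. If $\|Q\|\le1$ and $K^2aa^*\le P$, then
$$\|(1-G)a\|_{(2)}\le1/K.\tag{2}$$

Applying Lemma 4 separately at each time would give no evident control of the increments. Instead, we split the increment of each block among its children. Each split is chosen so that it almost fixes both the past contexts and the starting point of the block.

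**Lemma 5.** *Let $\|v\|_{(2)}\le1$, let $0=A_0\le A_1\le\dots\le A_T$ belong to $X$, and put $\delta=1/(5T^2)$. There are $v_0=0,v_1,\dots,v_T\in X^{(2)}$, contractions $L_0=0,L_1,\dots,L_T$, and operators $C_I$ such that:*

*(i) $\|v_t-L_tv\|_{(2)}\le\delta$ and $\|(1-L_t)A_t^{1/2}\|_{(2)}\le\delta$;*

*(ii) $v_e-v_s=C_Iv$ for each block $I=(s,e]$, and $\sum_IC_I^*C_I\le1$ at each level;*

*(iii) $v_tv_t^*\le\frac\Lambda2A_t$.*

*Proof.* Let $K=5T^3$. Take $G$ from Lemma 4 with $P=K^2A_T$ and $Q=vv^*$. Set $v_T=Gv$ and $L_T=C_{(0,T]}=G$.

We proceed level by level. Suppose that $I=(s,e]$ has been treated, and let $s=t_0<\dots<t_b=e$ be the endpoints of its children. Put $\Pi_b=C_I$ and $\Pi_0=0$. For $k=b-1,\dots,1$, take $G_k$ from Lemma 4 with
$$P=K^2(A_{t_k}+v_sv_s^*),\qquad Q=(\Pi_{k+1}v)(\Pi_{k+1}v)^*,$$
and define
$$\Pi_k=G_k\Pi_{k+1},\qquad v_{t_k}=v_s+\Pi_kv,\qquad L_{t_k}=G_kL_{t_{k+1}}.$$
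The formula for $v_{t_k}$ also holds for $k=0$ and $k=b$. Assign the operator $\Pi_{k+1}-\Pi_k$ to the child $(t_k,t_{k+1}]$.

*Property (ii).* The identity holds by construction. Since $(1-G_k)^2\le1-G_k^2$, we have
$$|\Pi_{k+1}-\Pi_k|^2\le|\Pi_{k+1}|^2-|\Pi_k|^2$$
for $k\ge1$, and equality holds for $k=0$. So the sum over the children is at most $|C_I|^2$, and (ii) follows by induction. In particular, every $\Pi_k$ is a contraction, and every $Q$ above has norm at most $1$.

*Property (i).* At $t=0$ both errors vanish. At $t=T$ both are at most $1/K$, by (2). For a new endpoint $t=t_k$, write $t'=t_{k+1}$. Then
$$v_t-L_tv=(1-G_k)v_s+G_k(v_{t'}-L_{t'}v),$$
$$(1-L_t)A_t^{1/2}=(1-G_k)A_t^{1/2}+G_k(1-L_{t'})A_t^{1/2}.$$
By (2), the first term on each right side has norm at most $1/K$. Since $A_t\le A_{t'}$, each error at $t$ exceeds the corresponding error at $t'$ by at most $1/K$. As $t'>t$, induction bounds both errors by $(T-t+1)/K\le\delta$.

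*Property (iii).* Suppose that $v_tv_t^*\le\lambda A_t$ at all endpoints of one level, with $\lambda\ge1$. This holds at level $0$ with $\lambda=K^2$. At a new endpoint $t=t_k$, Lemma 4 gives $(\Pi_kv)(\Pi_kv)^*\le K^2(A_t+v_sv_s^*)$. Hence
$$v_tv_t^*\le2v_sv_s^*+2K^2(A_t+v_sv_s^*)\le6K^2\lambda A_t.$$
After $m$ levels the constant is at most $(150T^6)^{m+1}\le\Lambda/2$. ∎

We now prove Lemma 1. By Horn's inequality, $s(J_tz)$ is weakly log-majorized by the sequence
$$s(A_t)^{\theta/2}\,s(z)\,s(A_t')^{\theta/2}\ \le\ \tfrac\theta2s(A_t)+\tfrac1ps(z)^p+\tfrac\theta2s(A'_t).$$
Since $\|A_t\|,\|A_t'\|\le1$, the map $J_t$ is a contraction.

Use the polar decomposition to write $x=vw^*$ with $\|v\|_{(2)},\|w\|_{(2)}\le1$. Likewise write $y_t=a_tc_t^*$ with $a_ta_t^*=|y_t^*|\le TA_t$ and $c_tc_t^*=|y_t|\le TA_t'$.

Apply Lemma 5 to $v$ and $(A_t)$ to obtain $v_t,L_t,C_I$. Apply it to $w$ and $(A'_t)$ to obtain $w_t,R_t,C'_I$. Define
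$$\xi_t=v_tw_t^*.$$

*Property (a).* By (i) we have $\|w_t\|_{(2)}\le2$, and so
$$\|\xi_t-L_txR_t^*\|\le\|(v_t-L_tv)w_t^*\|+\|L_tv(w_t-R_tw)^*\|\le3\delta.$$
Also by (i),
$$\|y_t-L_ty_tR_t^*\|\le\|(1-L_t)a_t\|_{(2)}+\|(1-R_t)c_t\|_{(2)}\le2\sqrt T\delta.$$
The map $z\mapsto L_tzR_t^*$ is a contraction of $X$. Therefore $\|\xi_t-y_t\|\le\|x-y_t\|+5\sqrt T\delta$ and $\|\xi_t\|\le1+3\delta$, which gives (a).

*Property (b).* By (ii), $\Delta_I=C_Ivw_e^*+v_s(C_I'w)^*$. Replacing $w_e$ by $R_ew$ and $v_s$ by $L_sv$ gives
$$\|\Delta_I\|\le\|C_Ix\|+\|C'_Ix^*\|+2\delta.$$
Fix a level, and choose isometries $U_I$ of $\ell_2$ with mutually orthogonal ranges. By (ii), $\sum_I\varepsilon_IU_IC_I$ is a contraction for all signs. The cotype inequality for the vectors $U_IC_Ix$ then gives
$$\Big(\sum_I\|C_Ix\|^r\Big)^{1/r}\le\Gamma.$$
The same holds for $C_I'x^*$. Thus $(\sum_I\|\Delta_I\|^r)^{1/r}\le2\Gamma+2\delta T^{1/r}\le3\Gamma$.

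*Property (c).* By (iii), $v_sv_s^*$ and $v_ev_e^*$ are at most $\frac\Lambda2A_e$. The same holds for $w_s,w_e$ with $A'_e$. Douglas's lemma gives
$$\Delta_I=A_e^{1/2}W(A'_e)^{1/2},\qquad\|W\|_\infty\le\Lambda.$$
Put $Z_I=A_e^{1/(2p)}W(A_e')^{1/(2p)}$, so that $J_eZ_I=\Delta_I$. Heinz's inequality with $\alpha=1/p$, applied on the $k$th exterior power, gives
$$\prod_{i\le k}s_i(Z_I)\le\Lambda^{k\theta}\prod_{i\le k}s_i(\Delta_I)^{1/p}.$$
So $s(Z_I)^p$ is weakly log-majorized by $\Lambda^{p\theta}s(\Delta_I)$. Hence $\|Z_I\|_{(p)}^p\le\Lambda^{p\theta}\|\Delta_I\|$. ∎

### D. Proof of Lemma 2

Fix $x\in B$ and take the path from Lemma 1. The function $\tilde\ell_t$ is convex and $2$-Lipschitz, so $\|g_t\|\le2$.

Since $\|\hat y_t-\tilde y_t\|=(\|\tilde y_t\|-1)_+$, we have $\ell_t(\hat y_t)\le\tilde\ell_t(\tilde y_t)$. Since $f_t$ is nondecreasing and $1$-Lipschitz, (a) gives $\tilde\ell_t(\xi_t)\le\ell_t(x)+2/T$. The regret against $x$ is therefore at most
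$$2+\sum_t\langle g_t,\tilde y_t-\xi_t\rangle\ \le\ 2+2\sum_t\|\xi_t-\xi_{t-1}\|+\sum_t\langle g_t,\tilde y_t-\xi_{t-1}\rangle.\tag{3}$$
By (b) at level $m$ and Hölder's inequality, $\sum_t\|\xi_t-\xi_{t-1}\|\le3\Gamma T^{1-1/r}\le VT^{1-1/r}$.

The active blocks partition $(0,t-1]$, so $\xi_{t-1}=\sum_{I\text{ active}}J_eZ_I$. The last sum in (3) equals
$$\sum_I\ \sum_{t:\,I\text{ active}}\langle J_e^*g_t,\ z_{I,t}-Z_I\rangle,\tag{4}$$
and $\|J_e^*g_t\|_{Y^*}\le2$. At each level, (b), (c) and Hölder's inequality give
$$\sum_I\|Z_I\|_Y^r\le M^r\Lambda^{\theta r}\,T^\theta\Big(\sum_I\|\Delta_I\|^r\Big)^{1/p}\le V^r.$$

Apply Lemma 3 to each block, with $\mathcal C=Y$ and $n=bT$. There are $m$ levels and at most $mbT$ active pairs $(I,t)$. So (4) is at most $(2V/\kappa)(bT)^{1-1/r}(m+2m)$.

In total, (3) is at most $10mV\kappa^{-1}(bT)^{1-1/r}$. Finally, $\Lambda T\le(3T)^{13m}$. ∎

### E. Proof of Theorem 1

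*Upper bound.* Let $q<\infty$. Put $m=\lceil3/\epsilon\rceil$. Choose $p\in(1,2]$ and $q_1>q$ such that, with $r=pq_1$,
$$13m\theta\le\epsilon/3,\qquad 1/q-1/r\le\epsilon/3.$$
Since $r>q$, the space $X$ has cotype $r$.

Let $F=X$ in the lattice case. In the operator case let $F=E$, which embeds in $X$ as the diagonal. By (F1), $F$ is $q_1$-concave with some constant $M\ge1$. Define
$$\|u\|'=\sup\Big(\sum_i\|\alpha_iu\|^{q_1}\Big)^{1/q_1},$$
where the supremum is over finite families of measurable functions with $\sum_i|\alpha_i|^{q_1}\le1$. This is a lattice norm with $\|u\|\le\|u\|'\le M\|u\|$. It is symmetric when $F$ is.

It is also $q_1$-concave with constant $1$. Indeed, let $u=(\sum_j|u_j|^{q_1})^{1/q_1}$. Admissible families $(\alpha_{ij})_i$ for the $u_j$ combine into the admissible family $(\alpha_{ij}u_j/u)_{i,j}$ for $u$.

The $p$-convexification of $\|\cdot\|'$ is therefore $p$-convex and $r$-concave with constants $1$. By (F2), it provides a norm on $Y=X^{(p)}$ that satisfies the assumptions of Section II-A.

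For $T\ge2$, take $b=\lceil T^{1/m}\rceil$ and pad the horizon to $b^m\le2^mT$. Lemma 2 gives regret at most
$$C(X,\epsilon)\,T^{13m\theta+1/m+1-1/r}\le C(X,\epsilon)\,T^{1-1/q+\epsilon}.$$

*Lower bounds.* Suppose that $y_t=\varepsilon_te_t$, where $e_t$ is a unit vector determined by the past and $\varepsilon_t$ is a fresh sign. Since $\|z-e_t\|+\|z+e_t\|\ge2$ for all $z$, every algorithm satisfies
$$\mathbb E\sum_t\|\hat y_t-y_t\|\ge T.\tag{5}$$

First take all $e_t$ equal to one vector $e$. The better of $\pm e$ has loss $T-|\sum_t\varepsilon_t|$. By Khintchine's inequality, $R_T(X)\ge\sqrt{T/2}$.

Next, by (F4), choose unit vectors $e_1,\dots,e_T$ with $\|\sum_t\alpha_te_t\|\le(1+\delta)\|\alpha\|_q$ for all $\alpha$. Let $x=a\sum_t\varepsilon_te_t$.

- If $q=\infty$, take $a=1/2$. Then $\|x-y_t\|\le(1+\delta)/2$.
- If $q<\infty$, take $a=(2T)^{-1/(q-1)}$, so that $Ta^q=a/2$. Then
$$\|x-y_t\|\le(1+\delta)\big((1-a)^q+a/2\big)^{1/q}\le(1+\delta)\Big(1-\frac a{2q}\Big).$$

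In both cases $x\in B$ for small $\delta$. Use (5) and let $\delta\to0$. We obtain $R_T(X)\ge T/2$ in the first case, and $R_T(X)\ge Ta/(2q)\ge T^{1-1/(q-1)}/(4q)$ in the second. ∎

### F. Proof of Theorem 2

The lower bound was proved above. For the upper bound take $b=2$, $m=\lceil\log_2T\rceil$ and $\theta=1/(2m^2)$, and pad the horizon to $2^m$. By (F3), the assumptions hold with $Y=S_p$, $r=2$, $M=1$, an absolute constant $\Gamma$, and $\kappa=\sqrt{p-1}\ge\sqrt\theta$. The factor $(3\cdot2^m)^{13m\theta}$ is bounded by an absolute constant. Lemma 2 gives regret $O(m^2\sqrt T)$. ∎

### G. Proof of Theorem 3

*Part (i).* The distance to $y_t$ is curved except along rays from $y_t$. So in each round we either gain from curvature, or learn a ray that passes near the comparator. Below, $c,C>0$ depend only on $q$ and $\kappa$, and may change from line to line.

Write $\hat y_t-y_t=\rho_tu_t$ with $\rho_t\ge0$ and $\|u_t\|=1$. Let $\phi_t$ be a functional of norm $1$ with $\phi_t(u_t)=1$. Let $\beta_t\in[0,1]$ be the right derivative of $f_t$ at $\rho_t$, and put $h_t=\beta_t\phi_t$. For any unit vector $u$, inequality (1) gives
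$$1-\phi_t(u)\ge2-\|u+u_t\|\ge c\|u-u_t\|^q.$$

Fix $x\in B$. Put $\sigma_t=\|x-y_t\|\le2$ and $\delta_t=\|x-y_t-\sigma_tu_t\|\le4$. Taking $u=(x-y_t)/\sigma_t$ gives $\sigma_t-\phi_t(x-y_t)\ge c\delta_t^q$, which also holds when $\sigma_t=0$. Hence
$$\ell_t(\hat y_t)-\ell_t(x)\le\beta_t(\rho_t-\sigma_t)\le\langle h_t,\hat y_t-x\rangle-c\beta_t\delta_t^q.\tag{6}$$

*The algorithm.* There is one expert for each tuple $(s,\sigma,\gamma,n)$. Here $s\in\{0,\dots,T\}$, $\sigma\in\{0,\frac1T,\dots,2\}$, $n\in\{1,\dots,T\}$, and $\gamma$ is a power of $2$ in $[1/T,4]$. The expert's center is $o=y_s+\sigma u_s$, or $o=0$ if $s=0$. It predicts $0$ up to round $s$. Afterwards it predicts $o$ plus the iterate of Lemma 3, run on $h_{s+1},h_{s+2},\dots$ with $\mathcal C=B-o$, $V=2\gamma$ and parameter $n$.

There are polynomially many experts. The system runs Fixed Share on the losses $\langle h_t,\cdot\rangle$ and outputs the weighted average of the predictions. By (F7), it tracks any sequence of experts with $O(\log T)$ switches at cost $O(\sqrt T\log T)$.

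*The analysis.* Put $\delta_0=4$. The numbers $\max\{1/T,\min_{i\le t}\delta_i\}$ are nonincreasing in $t$. Divide $\{0,\dots,T\}$ into $O(\log T)$ phases, on each of which they lie in one dyadic interval $(\gamma/2,\gamma]$.

If a phase starts at $s$, then $\delta_s\le\gamma$. So some center with index $s$ is within $\gamma+1/T\le2\gamma$ of $x$. Round $s$ contributes at most $2$ to the right side of (6).

Let $w$ be the sum of $\beta_t$ over the other rounds of the phase. Follow the expert with this center, this $\gamma$, and $n=\max\{1,\lceil w\rceil\}$. By Lemma 3, its linear regret against $x$ on these rounds is at most $C\gamma(w+1)^{1-1/q}$.

If $\gamma<2/T$, this is $O(1)$. Otherwise $\delta_t>\gamma/2$ throughout the phase. Apart from the cost of tracking, the phase then contributes at most
$$2+C\gamma(w+1)^{1-1/q}-cw\gamma^q\le C\,T^{1-\frac1{q-1}},$$
as one sees by maximizing over $\gamma\in(0,4]$. Summing over the phases proves (i).

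*Part (ii).* Let $e_t$ be the standard basis vectors, or the diagonal matrix units, and let $y_t=\varepsilon_te_t$. Put $a=\frac12T^{-1/q}$ and $x=a\sum_t\varepsilon_te_t$. Then $x\in B$, and
$$\|x-y_t\|_\infty=1-a\ge\tfrac12,\qquad\tfrac14\|x-y_t\|_q\le\tfrac38.$$
So $\|x-y_t\|=1-a$, and (5) gives regret at least $Ta$. ∎

### H. Proof of Theorem 4

If $X$ is superreflexive, (F5) and Lemma 3 give regret $O(T^{1-1/r})$ under any equivalent norm.

Suppose that $X$ is not superreflexive. Then no closed subspace of finite codimension is superreflexive. We use Mazur's construction. Given a finite-dimensional subspace $F$, choose finitely many functionals that almost norm it. On their common kernel, every $u'$ satisfies $\|u\|\le(1+\delta)\|u+u'\|$ for all $u\in F$, with $\delta>0$ as small as we wish.

Choose finite-dimensional spaces $F_1,F_2,\dots$, each inside such a kernel for the sum of its predecessors, with the product of the factors $1+\delta$ at most $2$. The coordinate projections on their span have norm at most $4$. By Hahn–Banach, a functional of norm at most $1$ on one $F_k$ extends to $X$ with norm at most $4$, vanishing on all the other $F_j$.

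For each $T$, put $n=2^T$. Let one of these spaces be spanned by a system $x_1,\dots,x_n$ as in (F5), with functionals $\phi_i$. Let $n$ further spaces be spanned by unit vectors $e_1,\dots,e_n$. Let $\psi_{T,i}$ be the sum of the extension of $\phi_i$ and the extension of the functional $e_i\mapsto1$. Then
$$\|u\|'=\max\Big\{\tfrac14\|u\|,\ \sup_{T,i}|\psi_{T,i}(u)|\Big\}$$
is an equivalent norm on $X$, and $\|e_i\|'=1$.

Fix $T$ and put $z_j=x_j-x_n/2$. Then $\|z_j\|'\le1$ and $\psi_{T,i}(z_j)=\sigma_{ij}/4$, where $\sigma_{ij}=1$ if $i\le j$ and $\sigma_{ij}=-1$ otherwise. On the vector $z_j-\sigma_{ij}e_i$, the functional $\psi_{T,i}$ has absolute value $3/4$, and every other $\psi$ has absolute value at most $1/4$. Its original norm is at most $5/2$. Hence
$$\|z_j-\sigma_{ij}e_i\|'=3/4.$$

The adversary draws $j$ uniformly from $\{1,\dots,n\}$ and performs a binary search for it. At round $t$, let $i$ be the first index in the upper half of the remaining interval, and set $y_t=\sigma_{ij}e_i$. These signs are independent and uniform, so (5) applies. The comparator $z_j$ has total loss $3T/4$. ∎

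### I. Proof of Theorem 5

Consider first an epoch of length $n$ without delay. The $j$th estimate in Step 1 has regret at most $2\rho(n)n^{1-1/r}$ against $x+\Phi_j(x_k^t)$. All estimates have norm at most $3$, so their losses in each round lie in an interval of length $4$. By convexity and (F7), averaging adds $O(\sqrt{n\log N})$.

Now sum over the epochs, padding the last with zero losses. After any number $n$ of rounds, the base learner has regret at most
$$C\rho(n)n^{1-1/r}+C\sqrt{n\log N}.$$

Each copy in Step 3 faces a problem without delay. Let $n_i$ be the number of rounds given to copy $i$. When copy $i$ is used, at least $i-1$ earlier rounds are outstanding. Round $s$ is outstanding during at most $\tau_s$ later rounds. Therefore
$$\sum_in_i=T,\qquad\sum_ii\,n_i\le T+\sum_s\tau_s=D.$$
By Hölder's inequality,
$$\sum_{i\le T}n_i^{1-1/r}=\sum_{i\le T}(i\,n_i)^{1/r}\,n_i^{1-2/r}\,i^{-1/r}\le D^{1/r}\,T^{1-2/r}\big(\log(eT)\big)^{1/r}.$$
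Sum the regrets of the copies. Use this inequality with the given $r$ for the first term, and with $r=2$ for the second. ∎
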